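\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,dsfont,enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Short Proof of Mismatched-Design Achievability\\
for Lossy Joint Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahmood, Viswanathan and Du proved a normal-approximation achievability
bound for a randomized joint source-channel code that is designed for one
channel and used over another. Their theorem covers stationary memoryless
sources and memoryless, possibly nonstationary channels on standard Borel
alphabets, under regularity and moment conditions and for source and channel
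blocklengths of the same order. Its proof rests on the conditional Poisson
matching lemma and on the refined lossy asymptotic equipartition property of
Kostina and Verd\'u. We give a short proof that uses neither. The main point
is that a crude estimate of the distortion-ball probability, with a random
remainder of bounded mean, is enough: conditioning on one half of the source
block at a time shows that the remainder affects only the constant term. The
only results quoted are the Berry--Esseen theorem and the classical form of
the optimal test channel. For the same code, the argument also removes the
ninth-moment condition on the distortion and replaces the source-dependent
third-order term by $\frac12\log k$, where $k$ is the source blocklength.
\end{abstract}

\section{Introduction}

A system for joint source-channel coding (JSCC) is often built before its
channel is known. A learned code, for instance, may be trained at one noise
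level and used at many others \cite{deepjscc}. Mahmood, Viswanathan and Du
\cite{MVD} model this situation by a randomized code that is constructed from
a design channel $Q_{Y|X}$ and a parameter $t>0$, and is operated over a true
channel $P_{Y|X}$.

Their main result \cite[Theorem 1]{MVD} concerns $k$ i.i.d.\ source symbols
sent over $n$ independent channel uses, with $n$ and $k$ large and of the
same order. Under the regularity and moment conditions recalled below, it
states that the distortion exceeds $d$ with probability at most $\epsilon$
whenever
\begin{align}
\sum_{i=1}^n C_t^{(i)}-kR_d(P_S)\ \ge\
\sqrt{kV_d(P_S)+\sum_{i=1}^n V_t^{(i)}}\;Q^{-1}(\epsilon)
+\Big(\overline c-\frac12\Big)\log k+c. \label{old}
\end{align}
Here $R_d(P_S)$ and $V_d(P_S)$ are the rate-distortion and rate-dispersion
functions, and $C_t^{(i)}$ and $V_t^{(i)}$ are the mismatched-design rate and
rate-dispersion of the $i$th channel use. The constant $\overline c\ge1$
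depends on the source and the distortion.

We give a simpler proof of this theorem in its full generality. The whole
argument is in Appendices \ref{app:oneshot}--\ref{app:main}. It establishes
\eqref{old} with $\overline c$ replaced by $1$, and it does not use the
ninth-moment condition that \cite{MVD} places on the distortion. The
third-moment and variance conditions of \cite{MVD} are retained.

\subsection{Related Work and Contributions}

The dispersion of lossy JSCC over a known channel was determined by Wang,
Ingber and Kochman \cite{WIK} and by Kostina and Verd\'u \cite{KV13}. Li and
Anantharam \cite[Theorem 4 and Appendix D]{LA} shortened the achievability
proof with the Poisson matching lemma. The proof in \cite{MVD}, which is the
only earlier proof of \eqref{old} that we know, follows their route and adds
a logistic random threshold.

Both \cite{LA} and \cite{MVD} import the hardest step from
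\cite[Lemma 2]{KV12}, a refined lossy asymptotic equipartition property (AEP)
that is derived through further lemmas in \cite[Appendix D]{KV12}. That
result compares the negative log-probability of a distortion ball with a sum
of $\dist$-tilted informations. It bounds the difference by a
\emph{deterministic} quantity outside an event of probability $O(k^{-1/2})$.
This calls for tail estimates at that probability level with explicit
constants, and both $\overline c$ and the ninth moment enter there.

Two recent papers keep the quadratic part of this difference random and
obtain $\frac12\log k$ in special settings. Tan \cite{Tan} treats lossy
compression on finite alphabets. He uses the implicit function theorem, a ball
estimate of Yang and Zhang \cite{YZ} and the quantitative delta method of
\cite{PM}, with a separate argument for zero dispersion. Mahmood \cite{Mah}
treats a Gaussian source over block erasure channels, using spherical caps
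and monotone transformations of the source energy. Neither result covers the
setting of \eqref{old}, but we share with both the idea of a random
remainder.

Our proof has three steps.
\begin{enumerate}
\item A union bound replaces the Poisson matching lemma
(Proposition \ref{oneshot}). The estimate is a special case of the
first-moment bound in \cite[Lemma 3]{LA}, and for this encoder it has a
direct proof of a few lines.

\item One change of measure bounds the ball probability, with a remainder of
which only the mean is controlled (Lemma \ref{ball}). Exponential tilting
followed by a Berry--Esseen estimate of a window is the method of
\cite{YZ,DK,KV12}. We let the width of the window depend on the source block,
so that one statistic absorbs all the losses. Markov's and Chebyshev's
inequalities are then the only tail bounds needed.

\item The remainder is split between the two halves of the source block. Each
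part is then compared with a sum that is independent of it. This is an
elementary instance of the concentration approach to nonlinear statistics
\cite{CS}, and related sample splittings are classical for $U$-statistics
\cite{CJ}. The same step absorbs a random threshold, a device that we take
from \cite{MVD,Mah}.
\end{enumerate}
Our contribution is the form of the remainder in the second step and its
combination with the third, which together make the refined lossy AEP
unnecessary.

Section \ref{prelim} sets up the problem and the code. Section \ref{results}
states and discusses the results, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Notation, Regularity Assumptions and Classical Facts}

The source, reproduction, channel input and channel output alphabets
$\mathcal S,\mathcal Z,\mathcal X,\mathcal Y$ are standard Borel spaces, and
$\dist:\mathcal S\times\mathcal Z\to[0,\infty)$ is a measurable distortion
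measure. Logarithms are natural. We write $\phi$ and $\Phi$ for the standard
normal density and distribution function, and $Q=1-\Phi$. Throughout, $L$ is
a mean-one exponential random variable that is independent of everything
else. Let
\begin{align*}
R_d(P_S)=\inf_{P_{Z|S}:\,\E[\dist(S,Z)]\le d}I(P_S,P_{Z|S}),\qquad
d_{\min}=\inf\{d:R_d(P_S)<\infty\},\qquad
d_{\max}=\inf_z\E[\dist(S,z)].
\end{align*}
We keep the labels that \cite{MVD} gives to its hypotheses.

\textbf{Source assumptions:}
\begin{itemize}[leftmargin=3em]
\item[A1.] The infimum defining $R_d(P_S)$ has a unique minimizer
$P^*_{Z|S}$. Its output marginal is denoted by $P_Z^*$.
\item[A2.] $d>d_{\min}$.
\item[A3.] $\E[\min_{z\in E}\dist(S,z)]<\infty$ for some finite
$E\subset\mathcal Z$.
\item[C1.] $d_{\min}<d<d_{\max}$, so that $0<R_d(P_S)<\infty$.
\end{itemize}

\textbf{Channel-pair assumptions:}
\begin{itemize}[leftmargin=3em]
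\item[A4.] $I(Q_X,Q_{Y|X})$ has a unique maximizer $Q_X^*$.
\item[A5.] $P_{Y|X}$ has finite capacity.
\item[A6.] A single $\sigma$-finite measure $\mu$ dominates $P_{Y|X=x}$ and
$Q_{Y|X=x}$ for $Q_X^*$-a.e.\ $x$.
\end{itemize}

For $s\in\mathcal S$ and $\lambda\ge0$, define
\begin{align}
\Lambda(s,\lambda)=-\log\int e^{-\lambda(\dist(s,z)-d)}P_Z^*(dz),\qquad
P_{s,\lambda}(dz)=e^{\Lambda(s,\lambda)-\lambda(\dist(s,z)-d)}P_Z^*(dz).
\label{tilt}
\end{align}
Since $\dist\ge0$, the function $\Lambda(s,\cdot)$ is smooth on $(0,\infty)$.
Its first two derivatives are
\begin{align}
\Lambda'(s,\lambda)=\E_{P_{s,\lambda}}[\dist(s,Z)]-d,\qquad
\Lambda''(s,\lambda)=-\Var_{P_{s,\lambda}}(\dist(s,Z)). \label{deriv}
\end{align}
With $\lambda^*=-\partial_dR_d(P_S)$, the $\dist$-tilted information is
$\jmath(s)=\Lambda(s,\lambda^*)$, and $V_d(P_S)=\Var(\jmath(S))$.

We quote two classical results, both of which also underlie the proof in
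\cite{MVD}.

\textit{The optimal test channel} (\cite[Lemma 1.4]{Csi}; see
\cite[Property 1]{KV12}): Under A1--A3, $\lambda^*$ is well defined, and
\begin{align}
P^*_{Z|S=s}=P_{s,\lambda^*}\ \text{ for $P_S$-a.e.\ } s,\qquad
\E[\jmath(S)]=R_d(P_S). \label{csiszar}
\end{align}
Under C1 it follows that $\lambda^*>0$, since otherwise $P^*_{Z|S}=P_Z^*$ and
$R_d(P_S)=0$. Averaging the log-density in \eqref{tilt} at $\lambda^*$ over
$P_S\times P^*_{Z|S}$ gives
$R_d(P_S)=R_d(P_S)-\lambda^*\E[\Lambda'(S,\lambda^*)]$. Hence
\begin{align}
\E[\Lambda'(S,\lambda^*)]=0. \label{centered}
\end{align}

\textit{The Berry--Esseen theorem} (see \cite{vB} for the constant): Let $W$
be a finite sum of independent random variables whose third absolute central
moments add up to at most $\gamma$. If $\omega^2=\Var(W)>0$, then
\begin{align}
\sup_x\Big|\PP(W\le x)-\Phi\Big(\frac{x-\E[W]}{\omega}\Big)\Big|
\le\frac{\gamma}{\omega^3}. \label{BE}
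\end{align}

\subsection{The One-Shot Code}

Let $B_d(s)=\{z:\dist(s,z)\le d\}$ and $\rho(s)=P_Z^*(B_d(s))$. The following
is the construction of \cite{MVD}, with the decoder-side kernel described by
its density $r$ with respect to $Q_X$.

\begin{definition}\label{code}
Let $Q_X$ be an input distribution, and let
$r:\mathcal X\times\mathcal Y\to[0,\infty)$ be measurable with
$\int r(x,y)\,Q_X(dx)=1$ for every $y$. In the $(P_Z^*,Q_X,r)$ code, the two
terminals share the arrival times $T_1<T_2<\cdots$ of a rate-one Poisson
process and i.i.d.\ marks $(\bar X_i,\bar Z_i)\sim Q_X\times P_Z^*$. The
times, the marks and the source are independent.
\begin{itemize}
\item \textbf{Encoder:} Given $s$, send $\bar X_J$, where $J$ is the first
index with $\bar Z_J\in B_d(s)$. If $\rho(s)=0$, take $J=1$.
\item \textbf{Decoder:} Given $y$, output $\bar Z_i$ for the smallest $i$
that maximizes $r(\bar X_i,y)/T_i$.
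\end{itemize}
\end{definition}

We write $\overline P_e$ for the probability that the distortion exceeds $d$
when the code is used over the true channel. As in \cite{MVD}, this
probability includes the average over the shared randomness.

\begin{proposition}\label{oneshot}
Let $S\sim P_S$ be independent of $(X,Y)\sim Q_X\times P_{Y|X}$. With the
convention $1/0=\infty$, the $(P_Z^*,Q_X,r)$ code satisfies
\begin{align*}
\overline P_e\le\E\Big[\min\Big\{1,\frac{1}{\rho(S)\,r(X,Y)}\Big\}\Big].
\end{align*}
\end{proposition}
\textit{Proof:} See Appendix \ref{app:oneshot}.

\subsection{Single-Letter Channel Quantities}

\begin{definition}\label{rates}
Let $(P_{Y|X},Q_{Y|X})$ satisfy A4--A6, let $q(y|x)$ be a jointly measurable
$\mu$-density of $Q_{Y|X}$, and let $t>0$. Put
\begin{align*}
r_t(x,y)=\frac{q(y|x)^t}{\int q(y|x')^t\,Q_X^*(dx')}.
\end{align*}
We require the denominator to be positive and finite for almost every $y$
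under the output marginal of $Q_X^*\times P_{Y|X}$, and we set $r_t=1$ at the
remaining $y$. For $(X,Y)\sim Q_X^*\times P_{Y|X}$, the mismatched-design
rate and rate-dispersion of \cite{MVD} are
\begin{align*}
C_t(P_{Y|X}\|Q_{Y|X})=\big(\E[\log r_t(X,Y)]\big)^+,\qquad
V_t(P_{Y|X}\|Q_{Y|X})=\Var\big(\log r_t(X,Y)\big).
\end{align*}
\end{definition}

\section{Mismatched-Design Results for Memoryless Block Coding}\label{results}

From now on the source $S^k$ is i.i.d.\ $P_S$ and the distortion is
$\frac1k\sum_{i=1}^k\dist(s_i,z_i)$. Accordingly,
\begin{align*}
\rho(s^k)=(P_Z^*)^{\otimes k}\Big\{z^k:\sum_{i=1}^k\dist(s_i,z_i)\le kd\Big\}.
\end{align*}
The true and design channels are $\bigotimes_{i=1}^nP^{(i)}_{Y|X}$ and
$Q_{Y^n|X^n}=\bigotimes_{i=1}^nQ^{(i)}_{Y|X}$. We denote the objects of
Definition \ref{rates} for the $i$th pair by $Q^*_{X_i}$, $r_t^{(i)}$,
$C_t^{(i)}$ and $V_t^{(i)}$. We also put $\imath_i=\log r_t^{(i)}(X_i,Y_i)$,
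where the pairs $(X_i,Y_i)\sim Q^*_{X_i}\times P^{(i)}_{Y|X}$ are independent
of each other and of $S^k$.

\begin{definition}\label{blockcode}
The $(t,Q_{Y^n|X^n},n,k)$-based code is the code of Definition \ref{code}
with reproduction distribution $(P_Z^*)^{\otimes k}$, input distribution
$\bigotimes_{i=1}^nQ^*_{X_i}$ and
$r(x^n,y^n)=\prod_{i=1}^nr_t^{(i)}(x_i,y_i)$.
\end{definition}

The next lemma takes the place of the refined lossy AEP.

\begin{lemma}\label{ball}
Assume A1--A3, C1 and $\E[|\jmath(S)|^3]<\infty$. There are measurable
functions $g:\mathcal S\to\mathbb R$ and $m:\mathcal S\to[1,\infty)$ with
\begin{align*}
\E[g(S)]=0,\qquad \E[g(S)^2]\le\E[m(S)]<\infty,
\end{align*}
and positive constants $K$ and $k_0$, for which the following holds. For
$H\subset\{1,\dots,k\}$ let
\begin{align}
\Delta_H=\frac1k\Big(\sum_{i\in H}g(S_i)\Big)^2+\frac1k\sum_{i\in H}m(S_i),
\label{Delta}
\end{align}
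and let $\Delta=\Delta_{\{1,\dots,k\}}$. Then for all $k\ge k_0$,
\begin{align*}
\PP\Big(\log\frac1{\rho(S^k)}\le\sum_{i=1}^k\jmath(S_i)+\frac12\log k
+K\Delta\Big)\ge1-\frac K{\sqrt k}.
\end{align*}
\end{lemma}
\textit{Proof:} See Appendix \ref{app:ball}.

Following \cite{MVD}, we call a set $\mathsf S\subset\mathbb N^2$
\emph{admissible} if it contains a pair $(n,k)$ for every sufficiently large
$n$, and $k/n$ is bounded away from $0$ and $\infty$ on $\mathsf S$.

\begin{theorem}\label{main}
Let $\epsilon\in(0,1)$, let $t>0$, and let $\mathsf S$ be admissible. Suppose
that the source satisfies A1--A3 and C1. Suppose that every pair
$(P^{(i)}_{Y|X},Q^{(i)}_{Y|X})$ meets the requirements of
Definition \ref{rates} and has $C_t^{(i)}>0$. Suppose finally that, for some
$\kappa_1,\kappa_2\in(0,\infty)$ and all $(n,k)\in\mathsf S$,
\begin{align}
k\,\E\big[|\jmath(S)-R_d(P_S)|^3\big]
+\sum_{i=1}^n\E\big[|\imath_i-C_t^{(i)}|^3\big]&\le\kappa_1(n+k),
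\label{third}\\
\sigma^2:=kV_d(P_S)+\sum_{i=1}^nV_t^{(i)}&\ge\kappa_2(n+k). \label{second}
\end{align}
Then there are constants $c$ and $K_0$ such that, for all $(n,k)\in\mathsf S$
with $k\ge K_0$, the $(t,Q_{Y^n|X^n},n,k)$-based code has
$\overline P_e\le\epsilon$ over the true channel whenever
\begin{align}
\sum_{i=1}^nC_t^{(i)}-kR_d(P_S)\ge\sigma\,Q^{-1}(\epsilon)+\frac12\log k+c.
\label{new}
\end{align}
\end{theorem}
\textit{Proof:} See Appendix \ref{app:main}.

\begin{corollary}[{\cite[Theorem 1]{MVD}}]\label{cor}
In addition to the hypotheses of Theorem \ref{main}, assume Condition C2 of
\cite{MVD}, namely $\E[\dist(S,Z)^9]<\infty$ for independent $S\sim P_S$ and
$Z\sim P_Z^*$. Let
\begin{align*}
\overline c=1+\frac{\Var(\Lambda'(S,\lambda^*))}{\E[|\Lambda''(S,\lambda^*)|]}.
\end{align*}
Then the conclusion of Theorem \ref{main} holds with \eqref{old} in place of
\eqref{new}.
\end{corollary}
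\begin{IEEEproof}
Since $\overline c\ge1$, condition \eqref{old} implies \eqref{new}.
\end{IEEEproof}

\subsection{Discussion of Theorem \ref{main}}

A crude ball estimate suffices for the following reason. A sum with standard
deviation of order $\sqrt k$ falls in an interval of length $D$ with
probability $O((1+D)/\sqrt k)$, by \eqref{BE}. The bound is linear in $D$.
Hence a random shift that is independent of the sum and has bounded mean
costs no more than a constant shift. The remainder $\Delta$ does depend on
the source, but it is at most four times the larger of its two half-block
versions. Each of these is independent of the channel and of the other half
of the source, and those terms carry a fixed fraction of the total variance.
The value of $K$ is therefore irrelevant, and it does not matter whether the
variance comes from the source or from the channel.

Proposition \ref{oneshot} is weaker than \cite[Proposition 1]{MVD}, by a
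factor of at most two. The final bound is nevertheless at least as strong,
and its logarithmic term is smaller whenever $\Lambda'(S,\lambda^*)$ is not
almost surely constant. For example, a Gaussian source of variance
$\sigma_S^2$ under squared error has $\overline c=1+d^2/(\sigma_S^4-d^2)$
\cite{MVD}, which is unbounded as $d\uparrow\sigma_S^2$. The coefficient
$\frac12$ cannot be lowered in the generality of Theorem \ref{main}, because
\cite[Theorem 4]{Mah} gives a matching converse for this source over block
erasure channels.

\section{Conclusion and Future Directions}\label{concl}

The mismatched-design theorem of \cite{MVD} follows from a union bound, one
change of measure and a splitting of the source block. Under the remaining
hypotheses of that theorem, the same argument gives the third-order term
$\frac12\log k$ without a ninth moment. We have not revisited the converse or
the universality theorems of \cite{MVD}. Their construction for Gaussian
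channels bounds a quadratic Taylor remainder by a multiple of $\log n$, and
it would be natural to try the splitting argument there. It would also be of
interest to identify the source-channel pairs for which the coefficient
$\frac12$ is optimal.

\appendices

\section{Proof of Proposition \ref{oneshot}}\label{app:oneshot}

Condition on $S=s$. We may assume $\rho=\rho(s)>0$, since otherwise the
conditional bound equals one. The index $J$ depends only on the reproduction
marks. Hence $(X,Y)$, with $X=\bar X_J$, has law $Q_X\times P_{Y|X}$ and is
independent of $J$ and the arrival times. The other channel marks remain
i.i.d.\ $Q_X$, independently of all of these.

The arrivals whose reproduction marks lie inside and outside $B_d(s)$ form
independent Poisson processes of rates $\rho$ and $1-\rho$. Thus $\tau=T_J$
has mean $1/\rho$. Given $\tau$, the expected number of indices $i\ne J$ with
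$T_i\le\theta$ is
\begin{align}
(1-\rho)\theta+\rho(\theta-\tau)^+\le\theta. \label{count}
\end{align}

Now condition also on $(X,Y)$, where again we may assume $r(X,Y)>0$. The
decoder outputs $\bar Z_J\in B_d(s)$ unless some $i\neq J$ satisfies
$T_i\le\tau\,r(\bar X_i,Y)/r(X,Y)$. By \eqref{count}, the expected number of
such indices given $(\tau,X,Y)$ is at most
\begin{align*}
\int\frac{\tau\,r(x,Y)}{r(X,Y)}\,Q_X(dx)=\frac{\tau}{r(X,Y)}.
\end{align*}
Averaging over $\tau$ bounds the conditional excess-distortion probability by
$1/(\rho\,r(X,Y))$. This probability is also at most one. Averaging over
$(S,X,Y)$ completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma \ref{ball}}\label{app:ball}

\textit{Step 1: Single-letter bounds.}
Let $\mathcal I=[\lambda^*/2,2\lambda^*]$ and
$w(s)=2(\jmath(s)+\lambda^*d)\ge0$. For $\lambda\in\mathcal I$, monotonicity
and Jensen's inequality give
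\begin{align*}
\E_{P_Z^*}\big[e^{-\lambda\dist(s,Z)}\big]
\ge\big(\E_{P_Z^*}\big[e^{-\lambda^*\dist(s,Z)}\big]\big)^2=e^{-w(s)}.
\end{align*}
Hence $P_{s,\lambda}(\dist(s,Z)>x)\le e^{w(s)-\lambda^*x/2}$ for $x\ge0$. In
other words, under $P_{s,\lambda}$ the distortion is stochastically dominated
by $2(w(s)+L)/\lambda^*$. Define
\begin{align*}
g(s)=\Lambda'(s,\lambda^*),\qquad
m(s)=1+8\,\E\Big[\Big(d+\frac{2(w(s)+L)}{\lambda^*}\Big)^3\Big],\qquad
v(s)=\min\Big\{1,\min_{\lambda\in\mathcal I}|\Lambda''(s,\lambda)|\Big\}.
\end{align*}
Any random variable $\xi$ with a finite third moment satisfies
$\E[\xi^2]\le1+\E[|\xi|^3]$ and $\E[|\xi-\E\xi|^3]\le8\E[|\xi|^3]$. So for
every $\lambda\in\mathcal I$, the number $m(s)$ bounds both the second moment
and the third absolute central moment of $\dist(s,Z)-d$ under
$P_{s,\lambda}$. In particular $g^2\le m$. Also, $\E[m(S)]<\infty$ because
$m$ is a cubic polynomial in $\jmath$, and $\E[g(S)]=0$ by \eqref{centered}.

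If $v(s)=0$, then by \eqref{deriv} the function $\dist(s,\cdot)$ is
$P_Z^*$-a.s.\ constant, so $P_{s,\lambda^*}=P_Z^*$. By \eqref{csiszar} and
$R_d(P_S)>0$, this cannot hold for almost every $s$. Thus
$a:=\frac12\E[v(S)]\in(0,\frac12]$.

\textit{Step 2: Choice of the tilt.}
Put $b=15\Delta/a$ and consider the event
\begin{align}
\sum_{i=1}^kv(S_i)\ge ak\qquad\text{and}\qquad b\le\sqrt{ak}. \label{good}
\end{align}
The first condition fails with probability $O(1/k)$ by Chebyshev's
inequality. The second fails with probability $O(1/\sqrt k)$ by Markov's
inequality, since $\E[\Delta]\le2\E[m(S)]$.

Fix a source block $s^k$ satisfying \eqref{good}, and let
$F(\lambda)=\sum_{i=1}^k\Lambda(s_i,\lambda)$. Then $F''\le-ak$ on
$\mathcal I$, and $F'(\lambda^*)^2\le k\Delta\le k^{3/2}$. So there is a
$k_0$, independent of $s^k$, such that
$|F'(\lambda^*)|/(ak)\le\lambda^*/2$ for $k\ge k_0$. For such $k$, the
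function $F'$ vanishes at some $\lambda\in\mathcal I$ with
$|\lambda-\lambda^*|\le|F'(\lambda^*)|/(ak)$. By concavity,
\begin{align}
F(\lambda)\le F(\lambda^*)+F'(\lambda^*)(\lambda-\lambda^*)
\le\sum_{i=1}^k\jmath(s_i)+\frac\Delta a. \label{exponent}
\end{align}

\textit{Step 3: Change of measure.}
Draw $Z_i\sim P_{s_i,\lambda}$ independently, and let
$W=\sum_{i=1}^k(\dist(s_i,Z_i)-d)$. Its mean is $F'(\lambda)=0$. By Step 1
and \eqref{good}, its variance satisfies $ak\le\omega^2\le k\Delta$, and the
third absolute central moments of its terms add up to at most $k\Delta$. Since
$b\le\omega$ and $\phi\ge\frac15$ on $[-1,0]$, the bound \eqref{BE} gives
\begin{align*}
\PP(-b<W\le0)\ge\frac{b}{5\omega}-\frac{2k\Delta}{\omega^3}
\ge\frac{3\Delta}{a\omega}-\frac{2\Delta}{a\omega}
\ge\frac{\sqrt\Delta}{a\sqrt k}\ge\frac1{\sqrt k},
\end{align*}
where the last step uses $\Delta\ge1\ge a$. Undoing the tilt \eqref{tilt}, we
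obtain
\begin{align*}
\rho(s^k)=e^{-F(\lambda)}\,\E\big[e^{\lambda W}\mathds 1\{W\le0\}\big]
\ge\frac{e^{-F(\lambda)-2\lambda^*b}}{\sqrt k}.
\end{align*}
Together with \eqref{exponent}, this yields
\begin{align*}
\log\frac1{\rho(s^k)}\le\sum_{i=1}^k\jmath(s_i)+\frac12\log k
+\frac{1+30\lambda^*}{a}\,\Delta.
\end{align*}
It remains to take $K\ge(1+30\lambda^*)/a$ so large that \eqref{good} fails
with probability at most $K/\sqrt k$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}\label{app:main}

All implied constants below are uniform over $(n,k)\in\mathsf S$ with
$k\ge\max\{k_0,2\}$. Let
\begin{align*}
U=\sum_{i=1}^n\imath_i-\sum_{i=1}^k\jmath(S_i),\qquad u=\frac12\log k.
\end{align*}
The terms of $U$ are independent, and $\Var(U)=\sigma^2$. Since each
$C_t^{(i)}$ is positive, $\E[U]$ is the left side of \eqref{new}. By
\eqref{third}, \eqref{second} and $x^2\le1+|x|^3$, we have
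$\kappa_2(n+k)\le\sigma^2\le(1+\kappa_1)(n+k)$. By admissibility, $\sigma^2$,
$n+k$ and $k$ therefore all have the same order.

Condition \eqref{third} gives $\E[|\jmath(S)|^3]<\infty$, so Lemma \ref{ball}
applies. Inserting it into Proposition \ref{oneshot} and using
$\min\{1,e^{-x}\}=\PP(L\ge x)$, we get
\begin{align*}
\overline P_e\le\PP(U\le u+L+K\Delta)+\frac K{\sqrt k}.
\end{align*}

Partition $\{1,\dots,k\}$ into sets $H_1$ and $H_2$, each of size at least
$k/3$. From \eqref{Delta},
\begin{align*}
\Delta\le2\Delta_{H_1}+2\Delta_{H_2}\le4\max\{\Delta_{H_1},\Delta_{H_2}\}.
\end{align*}
Put $D_h=L+4K\Delta_{H_h}$ for $h=1,2$. Then $\E[D_h]\le1+8K\E[m(S)]$, and
\begin{align}
\overline P_e\le\PP(U\le u)+\sum_{h=1}^2\PP(u<U\le u+D_h)+\frac K{\sqrt k}.
\label{split}
\end{align}

To bound the $h$th term of the sum, condition on $L$ and $(S_i)_{i\in H_h}$.
This fixes $D_h$. The terms of $U$ that remain random are the channel terms
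and at least a third of the source terms, so their sum has variance
$\sigma_h^2\ge\sigma^2/3$. Applying \eqref{BE} to that sum at both ends of
the interval, and then averaging, gives
\begin{align*}
\PP(u<U\le u+D_h)\le\frac{\E[D_h]}{\sqrt{2\pi}\,\sigma_h}
+\frac{2\kappa_1(n+k)}{\sigma_h^3}=O\Big(\frac1\sigma\Big).
\end{align*}
Applying \eqref{BE} also to the first term of \eqref{split}, we find a
constant $K_1>0$ such that
\begin{align*}
\overline P_e\le Q\Big(\frac{\E[U]-u}{\sigma}\Big)+\frac{K_1}\sigma.
\end{align*}

Finally, take $c=2K_1/\phi(Q^{-1}(\epsilon))$. If \eqref{new} holds, then
\begin{align*}
\overline P_e\le Q\Big(Q^{-1}(\epsilon)+\frac c\sigma\Big)+\frac{K_1}\sigma
=\epsilon-\frac{K_1}\sigma+O\Big(\frac1{\sigma^2}\Big).
\end{align*}
Since $\sigma^2\ge\kappa_2k$, the right side is at most $\epsilon$ for all
sufficiently large $k$. \hfill$\blacksquare$

\end{document}
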